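# Near-Optimal Sum-Product Inference under the Quadrangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-product message passing computes likelihoods and marginals in hidden Markov models, chain conditional random fields, and particle smoothers. With $n$ states and $T$ steps, it takes $O(n^2T)$ time. When the transition costs satisfy the quadrangle inequality, the most likely path can be found in $O(nT)$ time. However, the known speedups for summing over all paths require more specific kernels.

We determine, up to logarithmic factors, the cost of computing this sum to relative error $\varepsilon$ under the quadrangle inequality alone. It is $nT\cdot\min\{n,(T/\varepsilon)^{1/2}\}$ for deterministic algorithms and $nT\cdot\min\{n,\,T^{1/6}+(T/(n\varepsilon^2))^{1/5}\}$ for randomized ones. The algorithms need no smoothness or mixing assumption, and the lower bounds hold unconditionally for the number of entries read. We also give tight bounds for computing a single message.

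## 1 Introduction

Inference on a chain is a building block of many machine learning (ML) methods. It is used for training and evaluating hidden Markov models (HMMs) [1] and conditional random fields [2], and for smoothing with particles [3]. Its basic step, multiplying a positive vector by a positive matrix, is also the inner loop of entropic optimal transport [4].

In all these cases, one has positive $n\times n$ matrices $K_1,\ldots,K_T$ whose entries can be evaluated on demand. The central quantity is the likelihood, or partition function,
$$Z=\sum_{i_0,\ldots,i_T}\ \prod_{t=1}^T K_t[i_{t-1},i_t].$$
The forward algorithm computes $Z$ in $O(n^2T)$ time, which is prohibitive for large state spaces.

When the states are ordered, the costs $-\ln K_t$ often satisfy the *quadrangle inequality*. The *largest* term of $Z$ can then be found in $O(nT)$ time with the SMAWK algorithm [5]. Unfortunately, SMAWK works by discarding entries that cannot be maxima, and such entries may carry almost all of a sum. Fast summation methods instead use translation invariance or the analytic form of the kernel [3, 8, 9, 10]. To our knowledge, it has remained open whether the quadrangle inequality by itself permits subquadratic summation, and whether summing can be as cheap as maximizing.

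In this paper, we answer both questions. Summation takes time nearly linear in $n$, but for large $n$ it is more expensive than maximization by a power of $T$.

**Theorem 1.1.** *Let $n\ge2$, $T\ge1$ and $0<\varepsilon\le 1/2$, and assume the quadrangle inequality. Up to factors polylogarithmic in $nT/\varepsilon$, both the optimal running time and the optimal number of entries read for relative error $\varepsilon$ are as follows.*

| Task | Deterministic | Randomized |
|---|---|---|
| All entries of $vK$, for $v>0$ | $n\min\{n,\varepsilon^{-1/2}\}$ | $n\min\{n,\varepsilon^{-2/5}\}$ |
| The likelihood $Z$ | $nT\min\{n,(T/\varepsilon)^{1/2}\}$ | $nT\min\{n,\,T^{1/6}+(T/(n\varepsilon^2))^{1/5}\}$ |

For fixed accuracy and large $n$, the likelihood therefore costs $nT^{3/2}$ deterministically and $nT^{7/6}$ with randomness.

Our starting point is that two calls to SMAWK locate all the entries that matter for a product. The quadrangle inequality then lets us cover these entries by nearly rank-one tiles of small total perimeter. This gives a deterministic algorithm that we call QUILT (QUadrangle-Inequality Low-rank Tiling).

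We next correct the tiling error by sampling. Doing this separately in each step is optimal for one product, but gives only $nT^{6/5}$ for a chain. To reach $nT^{7/6}$, we plan the samples over many steps together. A step needs many samples only when many possible futures merge in it, and the total amount of merging is bounded. Finally, a single family of perturbed block matrices yields the matching lower bounds.

## 2 Background

### 2.1 Motivation

**Where the inequality holds.** Consider a scalar model $X_t=f_t(X_{t-1})+\text{noise}$, where the noise has a positive log-concave density $\phi$. For any sorted grids or particle sets and nondecreasing $f_t$, the cost $-\ln\phi(x'_j-f_t(x_i))$ satisfies the quadrangle inequality. So do the costs of monotone likelihood ratio families, continuous-time birth and death processes, and one-dimensional diffusions [6, 7]. Scaling rows and columns preserves the inequality, so arbitrary positive initial and emission probabilities can be absorbed into the matrices.

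**Why relative error is needed.** A state that has tiny probability now may explain a later observation far better than any other state. An additive guarantee for one message thus says little about $Z$. We approximate every entry of a message multiplicatively.

### 2.2 Preliminaries

A positive matrix $K$ is *totally positive of order two* (TP2) if
$$K[i,j]\,K[i',j']\ \ge\ K[i,j']\,K[i',j]\qquad\text{for all } i\le i',\ j\le j'.$$
This is exactly the quadrangle inequality for $-\ln K$. It is preserved by transposition and by positive row and column scalings. All input matrices are TP2.

The forward messages are the row vectors $\alpha_0=\mathbf 1$ and $\alpha_t=\alpha_{t-1}K_t$. The backward messages are the column vectors $\beta_T=\mathbf 1$ and $\beta_{t-1}=K_t\beta_t$. For every $t$ we have $Z=\alpha_t\beta_t$, and the posterior probability of state $j$ at time $t$ is $\alpha_t(j)\beta_t(j)/Z$.

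Reading an entry, a real arithmetic operation (including $\ln$ and $\exp$), a comparison, and drawing a uniform random number each take unit time. An estimate of $x$ has relative error $\varepsilon$ if it lies in $[(1-\varepsilon)x,(1+\varepsilon)x]$. Randomized algorithms must succeed with probability $2/3$, and costs are worst-case. Inequalities between vectors or matrices are entrywise, and $\tilde O$ hides factors polylogarithmic in $nT/\varepsilon$.

We use two known results.

* **SMAWK [5].** A largest entry in every row of an $n\times n$ TP2 matrix can be found in $O(n)$ total time.
* **Erdős's bound [16].** If a family of subsets of a $U$-element set has no chain of more than $r$ sets, then it has at most $r\binom{U}{\lfloor U/2\rfloor}\le r2^U/\sqrt U$ members.

### 2.3 Existing methods

Felzenszwalb, Huttenlocher and Kleinberg [8] accelerate HMMs whose transitions depend only on the difference of two grid points. The fast Gauss transform [9] and related $N$-body methods accelerate particle smoothing [3] by using the form of the kernel. Exact linear-time products are available for kernels such as $e^{-|x-y|}$, even on nonuniform grids [10].

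Closest to our assumption, Krishnamurthy and Rojas [11] bracket the filter of a TP2 HMM between two low-rank filters in the likelihood ratio order. Their bounds do not give a prescribed relative error in subquadratic time.

Several of our tools are adapted from other areas. Partitions into low-rank blocks underlie hierarchical matrices [12]. Sampling the residual of a deterministic approximation is classical in numerical integration [13]. Guiding a forward pass by approximate backward messages is the idea behind twisted particle filters [14]. Section 6 combines sensitivity sampling [15] with a Doeblin-type minorization.

## 3 Locating the Significant Entries Using Pre-processing

We first measure how far a submatrix is from having rank one.

**Definition 3.1.** A *rectangle* is a set $R=I\times J$, where $I$ and $J$ are nonempty sets of rows and columns, not necessarily consecutive. Its *size* is $|I|+|J|$. Let $i_0,i_1$ be its first and last rows, and let $j_0,j_1$ be its first and last columns. Its *mass* is
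$$\mu(R)=\ln\frac{K[i_0,j_0]\,K[i_1,j_1]}{K[i_0,j_1]\,K[i_1,j_0]}.$$

Mass is nonnegative and is unchanged by row and column scalings. For $i\le i'\le i''$, the mass of $\{i,i''\}\times J$ is the sum of the masses of $\{i,i'\}\times J$ and $\{i',i''\}\times J$. The same holds for columns, so mass is monotone under inclusion.

Define the rank-one matrix $K^R[i,j]=K[i,j_0]K[i_0,j]/K[i_0,j_0]$ on $R$. Since $\ln(K[i,j]/K^R[i,j])$ is the mass of $\{i_0,i\}\times\{j_0,j\}$, we get
$$K^R\le K\le e^{\mu(R)}K^R\quad\text{on }R.\tag{1}$$

The next lemma reduces mass quadratically while increasing size only linearly.

**Lemma 3.2.** *Let $R=I\times J$ have mass at most $\mu_0>0$, and let $g\ge1$ be an integer. In $O(g(|I|+|J|))$ time, we can partition $R$ into rectangles that each have mass at most $\mu_0/g^2$ and whose total size is at most $g(|I|+|J|)$.*

*Proof.* Scan the rows in order, and open a new strip whenever adding the next row would raise the mass of the current strip above $\mu_0/g$. The first rows of two successive strips span mass greater than $\mu_0/g$. These masses add up to at most $\mu_0$, so there are at most $g$ strips.

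Split the columns of each strip in the same way, with threshold $\mu_0/g^2$. Each strip yields at most $g$ rectangles. Every row and every column therefore meets at most $g$ rectangles. ∎

The mass of the whole matrix can be arbitrarily large. However, once $v$ is given, we only need to keep regions of logarithmic mass.

**Lemma 3.3.** *Let $v>0$ and $0<\delta\le1/2$, and set $P=n\log n\sqrt{\log(n/\delta)}$. In $O(P)$ time, we can find disjoint rectangles, called blocks, of total size $O(P)$ and of mass at most $1/2$ each, with the following property. The matrix $K'$ that equals $K$ on the blocks and zero elsewhere satisfies*
$$vK'\ge(1-\delta)\,vK.\tag{2}$$

*Proof.* Let $A[i,j]=v_iK[i,j]$. With two calls to SMAWK, compute
$$c_j=\max_iA[i,j],\qquad r_i=\max_j A[i,j]/c_j\le1.$$
The implicit matrix $\bar A[i,j]=A[i,j]/(r_ic_j)$ is TP2, has entries in $(0,1]$, and has a $1$ in every row. It also has a $1$ in every column, because $A[i,j]=c_j$ implies $r_i=1$.

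Let $H=\{(i,j):\bar A[i,j]\ge\delta/n\}$. Outside $H$ we have $A[i,j]<\delta c_j/n$. Column $j$ thus loses at most $\delta c_j\le\delta(vK)_j$, so (2) holds for any partition of $H$ into blocks.

We claim that each row of $H$ is an interval. Fix a row $i$ and columns $j_1<j<j_2$, and choose $i'$ with $\bar A[i',j]=1$. If $i'\ge i$, then
$$\bar A[i,j]\ \ge\ \bar A[i,j]\,\bar A[i',j_2]\ \ge\ \bar A[i,j_2]\,\bar A[i',j]\ =\ \bar A[i,j_2].$$
If $i'\le i$, then
$$\bar A[i,j]\ \ge\ \bar A[i',j_1]\,\bar A[i,j]\ \ge\ \bar A[i',j]\,\bar A[i,j_1]\ =\ \bar A[i,j_1].$$
This proves the claim. We know a $1$ in each row, so binary search finds all the intervals in $O(n\log n)$ time.

Decompose each of these intervals into its maximal dyadic subintervals, of which there are at most two of each length. For a dyadic interval $J$, let $I_J$ be the set of rows whose decomposition uses $J$. The nonempty rectangles $I_J\times J$ partition $H$, and every row and column meets $O(\log n)$ of them.

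The four corners of each such rectangle have $\bar A$-values in $[\delta/n,1]$, so its mass is at most $2\ln(n/\delta)$. Applying Lemma 3.2 with $g=\lceil2\sqrt{\ln(n/\delta)}\rceil$ gives the blocks. ∎

In all our uses, $1/\delta$ is polynomial in $T/\varepsilon$, and thus $P=\tilde O(n)$.

## 4 The QUILT Algorithm

Fix an integer resolution $g$ and write $\eta=1/g^2$.

> **Algorithm 1: QUILT$(v,K,g,\delta)$**
> 1. Compute the blocks of Lemma 3.3.
> 2. Use Lemma 3.2 to split every block into *tiles* of mass at most $\eta/2$.
> 3. Represent the matrix $\tilde K$ that equals $K^R$ on each tile $R$, and zero elsewhere, by two vectors per tile.
> 4. Return $v\tilde K$.

Multiplying a tile by a vector, on either side, takes time linear in the size of the tile. Algorithm 1 therefore takes $O(gP)$ time, as does any further product with $\tilde K$. By (1), (2) and $e^{\eta/2}\le1+\eta$,
$$\tilde K\le K'\le(1+\eta)\tilde K,\tag{3}$$
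$$(1-\delta)(1-\eta)\,vK\le v\tilde K\le vK.\tag{4}$$

**Theorem 4.1.** *All forward and backward messages, and hence $Z$, can be computed deterministically to relative error $\varepsilon$ in time*
$$O\Big(nT\sqrt{T/\varepsilon}\,\log n\sqrt{\log(nT/\varepsilon)}\Big).$$
*A single product $vK$ takes $\tilde O(n/\sqrt\varepsilon)$ time.*

*Proof.* Take $g=\lceil\sqrt{2T/\varepsilon}\rceil$ and $\delta=\varepsilon/(2T)$. Set $\tilde\alpha_0=\alpha_0$ and $\tilde\alpha_t=\text{QUILT}(\tilde\alpha_{t-1},K_t,g,\delta)$. By (4) and induction, $(1-\varepsilon/T)^t\alpha_t\le\tilde\alpha_t\le\alpha_t$. The backward messages are the forward messages of the reversed, transposed chain. A single product is the case $T=1$, started from $v$. ∎

## 5 The Randomized QUILT Algorithm

By (3), the residual $K'-\tilde K$ is at most an $\eta$ fraction of a matrix from which we can sample efficiently. We now estimate this residual.

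Randomized QUILT takes an additional positive column vector $\psi$, called the *guide*. It runs Algorithm 1, sets $W=v\tilde K\psi$, and draws $m=ng$ independent entries from the distribution
$$p(i,j)=v_i\tilde K[i,j]\psi_j/W.$$
Starting from $\hat v=v\tilde K$, each draw $(i,j)$ adds $v_i(K-\tilde K)[i,j]/(m\,p(i,j))$ to $\hat v_j$.

To draw an entry, we choose a tile according to its total probability, and then choose its row and column independently. With prefix sums, this takes $O(\log n)$ time per draw. The total time is $\tilde O(ng)$.

**Lemma 5.1.** *The vector $\hat v$ is positive, and $\mathbb E\hat v=vK'$. Moreover:*

*(a) If $\psi_j=1/(v\tilde K)_j$ for all $j$, then $\operatorname{Var}\hat v_j\le g^{-5}(vK)_j^2$ for all $j$.*

*(b) If $\beta/2\le\psi\le2\beta$, then $\operatorname{Var}(\hat v\beta)\le16(vK\beta)^2/(ng^5)$.*

*Proof.* Positivity follows from $\hat v\ge v\tilde K$ and (4). The expectation follows because $p$ is positive on every block. By (3), a draw in column $j$ adds at most $\eta W/(m\psi_j)$ to $\hat v_j$.

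In case (a), $W=n$ and the column of a draw is uniform. Thus
$$\operatorname{Var}\hat v_j\le m\cdot\frac1n\cdot\Big(\frac{\eta n(v\tilde K)_j}{m}\Big)^2=g^{-5}(v\tilde K)_j^2.$$
In case (b), each draw adds at most $2\eta W/m\le4\eta\,vK\beta/m$ to $\hat v\beta$. Summing the $m$ variances gives the claim. ∎

**Theorem 5.2.** *A randomized algorithm computes all entries of $vK$ to relative error $\varepsilon$ in $\tilde O(n\varepsilon^{-2/5})$ time.*

*Proof.* Use Lemma 5.1(a) with $\delta=\varepsilon/2$ and $g=\lceil(16/\varepsilon^2)^{1/5}\rceil$. By (2) and Chebyshev's inequality, each entry is accurate with probability at least $3/4$. Take entrywise medians of $O(\log n)$ runs. ∎

Part (b) shows that rough backward messages suffice for an accurate likelihood.

**Lemma 5.3.** *Given vectors $\psi_t$ with $\beta_t/2\le\psi_t\le2\beta_t$ for all $t$, we can estimate $Z$ to relative error $\varepsilon$, with probability at least $0.9$, in time $\tilde O\big(nT(1+(T/(n\varepsilon^2))^{1/5})\big)$.*

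*Proof.* Take $g=\lceil(400T/(n\varepsilon^2))^{1/5}\rceil$ and $\delta=\varepsilon^2/(100T)$. Start from $\hat v_0=\alpha_0$, and obtain $\hat v_t$ from $\hat v_{t-1}$ and $K_t$ using the guide $\psi_t$.

Let $Z_t=\hat v_t\beta_t$. Then $Z_0=Z$, and we output $Z_T=\hat v_T\mathbf 1$. Since $\hat v_{t-1}K_t\beta_t=Z_{t-1}$, Lemma 5.1 and (2) give
$$\mathbb E[Z_t\mid\hat v_{t-1}]\ge(1-\delta)Z_{t-1},\qquad \mathbb E[Z_t^2\mid\hat v_{t-1}]\le\Big(1+\frac{16}{ng^5}\Big)Z_{t-1}^2.$$
Therefore,
$$\mathbb E(Z_T/Z-1)^2\le e^{16T/(ng^5)}-1+2\delta T\le0.1\,\varepsilon^2,$$
and Markov's inequality completes the proof. ∎

## 6 The Accelerated QUILT Algorithm

It remains to compute the guides. Lemma 5.1(a) incurs relative variance $g^{-5}$ per step, and so it requires $g\approx T^{1/5}$. We now show how to incur variance $O(g^{-5})$ over a whole *window* of $g$ steps, at the same cost per step.

Fix $g\ge4$ and $\delta\le\eta$. Consider a window of $h\le g$ matrices, renumbered $K_1,\ldots,K_h$, with an input vector $v>0$. Our goal is to estimate $F_t=vK_1\cdots K_t$ for all $t\le h$.

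**A deterministic pass.** Set $a_0=v$ and $a_t=\text{QUILT}(a_{t-1},K_t,g,\delta)$. This fixes the blocks and the matrices $K'_t,\tilde K_t$ for the entire window. Let $f_t=vK'_1\cdots K'_t$. By (4) and $(1-\eta)^{2g}\ge1/2$,
$$a_t\le f_t\le F_t\le2a_t.\tag{5}$$
By (2) and (5), we have $f_{t-1}(K_t-K'_t)\le2a_{t-1}(K_t-K_t')\le2\delta F_t$. Since
$$F_t-f_t=(F_{t-1}-f_{t-1})K_t+f_{t-1}(K_t-K'_t),$$
induction gives
$$f_t\ge(1-2\delta t)F_t.\tag{6}$$

**Bounding the importance of a state.** Define the backward transition matrix
$$B_t(j,i)=a_{t-1}(i)\,\tilde K_t[i,j]\,/\,a_t(j),$$
whose rows sum to one. For a *block* $R=I\times J$ of step $t$, define
$$L_R(j,i)=a_{t-1}(i)\,K_t^R[i,j]\,/\,(2a_t(j))$$
for $(i,j)\in R$, and set it to zero elsewhere. Equations (1) and (3) give $K_t^R/2\le\tilde K_t\le2K_t^R$ on $R$. Hence
$$L_R(j,i)\le B_t(j,i)\le4L_R(j,i)\qquad\text{for }(i,j)\in R.\tag{7}$$
As $L_R$ has rank one, we can write $L_R(j,i)=y_R(j)\,x_R(i)$, where $x_R$ is a probability vector. By (7), $y_R\le1$.

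Intuitively, backward paths that pass through $L_R$ forget where they came from, and any one probability distribution sends at most a unit of mass through it. Accordingly, we define row vectors by $u_h=\mathbf 1$ and, for $t=h,\ldots,1$,
$$S_R=\sum_ju_t(j)\,y_R(j),\qquad u_{t-1}=u_tB_t-\sum_R(S_R-1)_+\,x_R+\frac1g\mathbf 1.\tag{8}$$
Here $R$ ranges over the blocks of step $t$, and $(x)_+=\max\{x,0\}$.

**Lemma 6.1.** *The following hold.*

*(a) $u_t\ge\mathbf 1/g$ for all $t$.*

*(b) If $0\le p\le u_t$ and $\|p\|_1\le1$, then $pB_t\le u_{t-1}$.*

*(c) Summed over all blocks of the window, $\sum_R(S_R-1)_+\le2n$.*

*Proof.* The blocks of a step are disjoint, so $B_t^\circ=B_t-\sum_RL_R$ is nonnegative by (7). Since $u_tL_R=S_Rx_R$, equation (8) can be written as
$$u_{t-1}=u_tB_t^\circ+\sum_R\min\{1,S_R\}\,x_R+\mathbf 1/g.$$
This proves (a). For (b), we have $pB_t=pB_t^\circ+\sum_R\langle p,y_R\rangle x_R$, and $\langle p,y_R\rangle\le\min\{1,S_R\}$.

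For (c), summing the coordinates in (8) gives
$$\|u_{t-1}\|_1=\|u_t\|_1-\sum_R(S_R-1)_++n/g.$$
Telescoping bounds the total by $n+hn/g\le2n$. ∎

We sample in proportion to these bounds.

> **Algorithm 2: one window of Accelerated QUILT**
> 1. Run the deterministic pass, and compute $u_h,\ldots,u_0$ by (8).
> 2. For each $t$, initialize $\hat K_t=\tilde K_t$. For each block $R=I\times J$ of step $t$:
>    * If $|I||J|\le g^2$, add $K_t-\tilde K_t$ to $\hat K_t$ on all of $R$.
>    * Otherwise, draw $m_R=\lceil g^2S_R\rceil$ independent entries from the product distribution $p_R(i,j)=x_R(i)\,u_t(j)\,y_R(j)/S_R$. Each draw $(i,j)$ adds $(K_t-\tilde K_t)[i,j]/(m_R\,p_R(i,j))$ to $\hat K_t[i,j]$.
> 3. Set $\hat v_0=v$, and return $\hat v_t=\hat v_{t-1}\hat K_t$ for $t=1,\ldots,h$.

The additions are stored as a sparse list. They are nonnegative, so $\hat v_t\ge a_t>0$.

**Lemma 6.2.** *Algorithm 2 takes $O(g^2P\log n)$ time. For every $s\le h$ and every state $z$,*
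$$\mathbb E\hat v_s(z)=f_s(z),\qquad\operatorname{Var}\hat v_s(z)\le80\,\kappa_s\,g^{-5}a_s(z)^2,$$
*where $\kappa_h=1$ and $\kappa_s=g$ for $s<h$.*

*Proof.* We start with the running time. Step 1 takes $O(hgP)$ time, since $u_tB_t$ is a scaled product with $\tilde K_t$. A block with $|I||J|\le g^2$ has at most $g\sqrt{|I||J|}\le g(|I|+|J|)$ entries. Any other block satisfies $g^2\le g(|I|+|J|)$, and thus
$$m_R\le1+g(|I|+|J|)+g^2(S_R-1)_+.$$
By Lemma 6.1(c), there are $O(hgP+g^2n)$ additions in total. Each takes $O(\log n)$ time, using binary search to draw the entry and to find its tile. Step 3 is linear in the size of the representation.

Given $v$, the matrices $\hat K_t$ are independent and satisfy $\mathbb E\hat K_t=K'_t$. This gives the expectation.

For the variance, (7) shows that $m_Rp_R(i,j)\ge g^2u_t(j)B_t(j,i)/4$ on sampled blocks. Bounding the variance of each draw by its second moment and using (3), we get, for any fixed coefficients $\lambda_{ij}$,
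$$\operatorname{Var}\sum_{i,j}\lambda_{ij}\hat K_t[i,j]\ \le\ \frac4{g^6}\sum_{i,j}\frac{\lambda_{ij}^2\,\tilde K_t[i,j]^2}{u_t(j)\,B_t(j,i)}.\tag{9}$$
The sum on the right runs over the entries of the blocks.

We proceed by induction on $s$, where $s=0$ is trivial. By the induction hypothesis, (5), and $80g^{-4}\le1$,
$$\mathbb E\,\hat v_{t-1}(i)^2\le5\,a_{t-1}(i)^2\qquad\text{for all } t\le s\text{ and all }i.\tag{10}$$

Let $e_z$ be the indicator row vector of $z$. For $t\le s$, define the probability vector $\pi_t=e_zB_sB_{s-1}\cdots B_{t+1}$. Explicitly,
$$\pi_t(j)=a_t(j)\,(\tilde K_{t+1}\cdots\tilde K_s)[j,z]\,/\,a_s(z).$$
We have $e_z/\kappa_s\le u_s$, by $u_h=\mathbf 1$ and Lemma 6.1(a). Repeated use of Lemma 6.1(b) then gives $\pi_t\le\kappa_su_t$.

Now write $\hat v_s(z)-f_s(z)=\sum_{t=1}^sD_t$, where
$$D_t=\sum_{i,j}\lambda_{ij}\,(\hat K_t-K'_t)[i,j],\qquad\lambda_{ij}=\hat v_{t-1}(i)\,(K'_{t+1}\cdots K'_s)[j,z].$$
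The coefficients of $D_t$ depend only on earlier steps, so the $D_t$ are martingale differences. By (3) and $(1+\eta)^g\le2$,
$$\lambda_{ij}\tilde K_t[i,j]\ \le\ 2\,\frac{\hat v_{t-1}(i)}{a_{t-1}(i)}\,a_s(z)\,\pi_t(j)\,B_t(j,i).$$
Applying (9) conditionally on the earlier steps, and then (10), yields
$$\mathbb ED_t^2\ \le\ \frac{80\,a_s(z)^2}{g^6}\sum_j\frac{\pi_t(j)^2}{u_t(j)}\sum_iB_t(j,i)\ \le\ \frac{80\,\kappa_s\,a_s(z)^2}{g^6}.$$
Summing over the at most $g$ values of $t$ completes the induction. ∎

Accelerated QUILT cuts the chain into windows of $g$ steps, the last possibly shorter. The final vector of each window is the input to the next.

**Theorem 6.3.** *With probability at least $0.9$, all forward and backward messages can be computed to relative error $\varepsilon$ in time $\tilde O(nT^{7/6}\varepsilon^{-1/2}+nT^{1/3}\varepsilon^{-1})$. With probability at least $0.8$, the likelihood can be computed to relative error $\varepsilon$ in time*
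$$\tilde O\Big(nT\big(T^{1/6}+(T/(n\varepsilon^2))^{1/5}\big)\Big).$$

*Proof.* Take $g=\lceil8T^{1/6}/\sqrt\varepsilon\rceil$ and $\delta=\varepsilon^2/(100T)$, so that $\delta\le\eta$. Let $\hat\alpha_t$ be the resulting estimates.

Suppose that the input of a window starting at time $t_0$ satisfies $\mathbb E\hat\alpha_{t_0}(i)^2\le C\alpha_{t_0}(i)^2$ for all $i$. Each $F_s(z)$ is a fixed nonnegative combination of these entries, so Minkowski's inequality gives $\mathbb EF_s(z)^2\le C\alpha_{t_0+s}(z)^2$. By Lemma 6.2 and (5), the window multiplies $C$ by at most $1+80g^{-5}$ at its end, and by at most $1+80g^{-4}$ at an intermediate step.

Moreover, (6) gives $\mathbb E\hat\alpha_t\ge(1-2\delta t)\alpha_t$. Hence, for all $t$ and $j$,
$$\mathbb E\Big(\frac{\hat\alpha_t(j)}{\alpha_t(j)}-1\Big)^2\le\exp\Big(\frac{80T}{g^6}+\frac{80}{g^4}\Big)-1+4\delta T\le0.1\,\varepsilon^2.$$
Each entry is thus accurate with probability at least $0.9$. We take entrywise medians of $O(\log(nT))$ runs, and do the same on the reversed, transposed chain. One run costs $\lceil T/g\rceil\cdot\tilde O(ng^2)=\tilde O(nTg+ng^2)$, which proves the first claim.

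For the second claim, compute the backward messages to relative error $1/2$ in $\tilde O(nT^{7/6})$ time, and use them as the guides in Lemma 5.3. ∎

Together with the exact $O(n^2T)$ algorithm, Theorems 4.1, 5.2 and 6.3 give all the upper bounds of Theorem 1.1.

## 7 Lower Bounds

We now show that these exponents cannot be improved. The bounds count only the entries read.

**A baseline.** Start from all-ones matrices, and either do nothing or multiply one row of one matrix by $10n$. The change preserves TP2 and multiplies $Z$ by at least $10$. Detecting it is an unstructured search among $nT$ rows, so even randomized algorithms need $\Omega(nT)$ reads. A product $\mathbf 1K$ determines $Z$ for $T=1$, and thus needs $\Omega(n)$ reads. We use these bounds whenever the parameters are too small for the constructions below.

**The gadget.** Choose a width $w\in\{1,\ldots,n\}$ and let $k=\lfloor n/w\rfloor$. State $i$ belongs to group $b(i)=\lceil i/w\rceil$. Define
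$$\varphi_b(i)=\frac{\min\{w+1,\max\{0,\,i-(b-1)w\}\}}{w+1},$$
$$\ln G[i,j]=\sum_{b=1}^k\varphi_b(i)\varphi_b(j)-(b(i)-1)-M|b(i)-b(j)|-M\cdot\mathbb 1[b(i)>k].$$
Call an entry *active* if $b(i)=b(j)\le k$. For an active entry in group $b$, we have $\ln G[i,j]=\varphi_b(i)\varphi_b(j)\in[0,1]$. All other entries tend to zero as $M\to\infty$.

**Lemma 7.1.** *Let $0\le\gamma\le1/(32w^2)$. Adding $\gamma\xi_{ij}$ to each active entry of $G$, for arbitrary $\xi_{ij}\in[-1,1]$, gives a TP2 matrix.*

*Proof.* By additivity of mass, it suffices to check rectangles of two adjacent rows and two adjacent columns. Every term of $\ln G$ contributes nonnegative mass, because $\varphi_b$ and $b(\cdot)$ are nondecreasing and the absolute value is convex.

If such a rectangle contains an active entry of group $b$, then $\varphi_b$ increases by $1/(w+1)$ across both its rows and its columns. Its mass is then at least $1/(w+1)^2\ge1/(4w^2)$. The perturbation changes the logarithm of each entry by at most $2\gamma$, so it changes the mass by at most $8\gamma\le1/(4w^2)$. ∎

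We place a separately perturbed gadget in each of the $T'=\lceil T/2\rceil$ odd steps. This gives $N=T'kw^2\ge nTw/4$ hidden variables, and each read reveals at most one of them. For the even steps we have two choices. As $M\to\infty$, they give the following values of $Z$, up to a known factor.

* **Mixed chain.** The even steps are all-ones matrices. Then $Z$ is the product, over the gadgets, of the sum of their active entries.
* **Grouped chain.** The even steps have entries $e^{-M|b(i)-b(j)|}$. Then $Z$ is the sum, over the groups $b\le k$, of the same product restricted to group $b$.

We fix $M$ so large that, for all $\xi$, the quantity being estimated exceeds its limit by a factor of at most $e^{\varepsilon/2}$. From now on we work with the limits. Since $\ln\frac{1+\varepsilon}{1-\varepsilon}\le2.2\,\varepsilon$, a correct output confines the logarithm of the limit to an interval of length $3\varepsilon$. Below, $c>0$ is a sufficiently small absolute constant.

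**Theorem 7.2.** *Deterministic algorithms need $\Omega(nT\min\{n,\sqrt{T/\varepsilon}\})$ reads for $Z$, and $\Omega(n\min\{n,\varepsilon^{-1/2}\})$ reads for a product.*

*Proof.* Use the mixed chain with $\gamma=1/(32w^2)$, and answer every read with $\xi=0$. Suppose that at least $N/2$ variables remain unread. The active sum of a gadget is at most $3kw^2$. Changing all the unread variables from $0$ to $1$ therefore multiplies $Z$ by at least
$$1+\frac{\gamma N/2}{3kw^2}\ \ge\ 1+\frac{T}{384w^2}.$$
For $w=\min\{n,\lfloor c\sqrt{T/\varepsilon}\rfloor\}$, this exceeds $e^{3\varepsilon}$, so the output is wrong on one of the two inputs. The bound for a product follows from the case $T=1$. ∎

**Theorem 7.3.** *Randomized algorithms need $\Omega(nT\min\{n,(T/(n\varepsilon^2))^{1/5}\})$ reads for $Z$, and $\Omega(n\min\{n,\varepsilon^{-2/5}\})$ reads for a product.*

*Proof.* Let $\gamma=1/(32w^2)$, and let the hidden variables be independent uniform signs. Given the algorithm's coins and the answers it receives, the unread signs remain independent and uniform.

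Suppose that a function of $U$ such signs increases by at least $\Delta$ whenever a sign changes from $-1$ to $1$. The preimage of an interval of length $3\varepsilon$ then has no chain of more than $1+3\varepsilon/\Delta$ elements. By Erdős's bound, its probability is at most
$$(1+3\varepsilon/\Delta)/\sqrt U.\tag{11}$$

For $Z$, use the mixed chain. A sign change increases $\ln Z$ by at least $2\gamma/(3nw)=1/(48nw^3)$. If the algorithm makes at most $N/2$ reads, then $U\ge nTw/8$. By (11), it succeeds with probability at most
$$\sqrt{8/(nT)}+O\big(\varepsilon\sqrt{nw^5/T}\big).$$
This is below $2/3$ when $nT\ge100$ and $w=\min\{n,\lfloor c(T/(n\varepsilon^2))^{1/5}\rfloor\}$.

For a product, use one gadget and $v=\mathbf 1$. After at most $kw^2/2$ reads, some column has $U\ge w/2$ unread signs. Changing one of them increases the logarithm of the column sum by at least $2\gamma/(3w)=1/(48w^3)$. By (11), this column is estimated correctly with probability at most $\sqrt{2/w}+O(\varepsilon w^{5/2})$. This is below $2/3$ for $w=\min\{n,\lfloor c\varepsilon^{-2/5}\rfloor\}$, provided $w\ge100$. ∎

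The last bound uses the grouped chain. There, a slight bias in the signs of one group lets that group dominate $Z$, and so the algorithm must examine every group closely. The proof appears in Appendix A.

**Theorem 7.4.** *Even for $\varepsilon=1/2$, randomized algorithms need $\Omega(nT\min\{n,T^{1/6}\}/\log^2n)$ reads for $Z$.*

Theorems 7.2–7.4 complete the proof of Theorem 1.1.

## 8 Discussion

We showed that the quadrangle inequality suffices for sum-product inference in time nearly linear in the number of states. We also determined the dependence on the length and the accuracy, with and without randomness. None of the bounds depends on the magnitudes of the entries.

**Limitations:** Our results are theoretical. They assume exact real arithmetic and positive entries, and they leave logarithmic gaps. The algorithms apply to time-homogeneous HMMs, but the lower bounds for chains use transitions that vary with time. A fixed transition matrix may admit faster algorithms after preprocessing.

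**Nonmonotone dynamics:** The proofs never compare the column order of $K_t$ with the row order of $K_{t+1}$. It is enough for each matrix to be TP2 under its own known orders. In the model of Section 2.1, we can sort the rows by $f_t(x_i)$, so the drift $f_t$ may be arbitrary.

**Entropic optimal transport:** If a cost matrix $C$ satisfies the quadrangle inequality, then $e^{-C/\lambda}$ is TP2 for every $\lambda>0$. In Appendix B, we use QUILT to solve the associated Sinkhorn scaling problem to marginal error $\varepsilon$ in $\tilde O(n\varepsilon^{-5/2})$ time, independently of $\lambda$.

## A Proof of Theorem 7.4

Use the grouped chain, and let $w\le n$ be the largest integer with $96w^3\le\sqrt{T'}$. If there is no such positive integer, then $T=O(1)$ and the baseline suffices.

Each group has $D=T'w^2$ hidden variables, which we take to be signs. Let $\sigma\le3w^2$ be the unperturbed active sum of one group in one gadget. Set $\gamma=\sigma/\sqrt D$. Then $\gamma\le3w/\sqrt{T'}\le1/(32w^2)$, so Lemma 7.1 applies.

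Let $X_{b,t}$ be $D^{-1/2}$ times the sum of the $w^2$ signs of group $b$ in gadget $t$. Then $|X_{b,t}|\le w/\sqrt{T'}\le1/96$. Up to a known factor, $Z$ equals
$$Y=\sum_{b=1}^k\prod_{t=1}^{T'}(1+X_{b,t}).$$
A correct output gives an estimate $\hat Y\in[Y/2,2Y]$, including the error from finite $M$.

Set $\Lambda=2\ln k+48$ and $\rho=\Lambda/\sqrt D$. We prove a lower bound of $\Omega(kD/\Lambda^2)$, which implies the theorem because $kD=N\ge nTw/4$. If $\rho>1/2$, this bound is $O(n)$ and follows from the baseline. We thus assume $\rho\le1/2$.

Let $\mathcal P_0$ make all the signs independent and uniform. For $1\le b\le k$, let $\mathcal P_b$ be the same, except that the signs of group $b$ have mean $\rho$.

* Under $\mathcal P_0$, we have $\mathbb EY=k$. By Markov's inequality, $Y\le25k$ with probability at least $0.96$.
* Under $\mathcal P_b$, the sum $\sum_tX_{b,t}$ has mean $\Lambda$ and variance at most $1$, and $\mathbb E\sum_tX_{b,t}^2\le1+\Lambda/96$. By Chebyshev's and Markov's inequalities, with probability at least $1-\frac1{25}-\frac1{24}>0.91$,
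$$\sum_tX_{b,t}\ge\Lambda-5\qquad\text{and}\qquad\sum_tX_{b,t}^2\le24+\Lambda/4.$$
Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we then have $\ln Y\ge3\Lambda/4-29\ge\ln k+7$. Thus $Y\ge1000k$.

The event $\hat Y>100k$ therefore has probability at most $1/3+0.04$ under $\mathcal P_0$, and at least $2/3-0.09$ under $\mathcal P_b$. The two distributions of the algorithm's transcript, including its coins, are at total variation distance at least $0.2$.

Let $Q_b$ be the number of distinct signs that the algorithm reads in group $b$. By Pinsker's inequality and the chain rule for relative entropy,
$$0.08\ \le\ \mathbb E_{\mathcal P_0}[Q_b]\cdot\tfrac12\ln\frac1{1-\rho^2}\ \le\ \rho^2\,\mathbb E_{\mathcal P_0}[Q_b].$$
Summing over $b$, the expected number of reads under $\mathcal P_0$ is at least $0.08\,kD/\Lambda^2$. ∎

## B Entropic Optimal Transport

We initialize with the northwest-corner rule [17] and follow the potential analysis of Sinkhorn's algorithm in [18].

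**Proposition B.1.** *Let $K$ be TP2, and let $p,q$ be positive probability vectors. In deterministic $\tilde O(n\varepsilon^{-5/2})$ time, we can find $x,y>0$ such that the marginals of the distribution proportional to $x_iK[i,j]y_j$ are within $\ell_1$ distance $\varepsilon$ of $p$ and $q$.*

*Proof.* In $O(n)$ time, the northwest-corner rule gives a coupling of $p$ and $q$ that is supported on a path of unit right and down steps from $(1,1)$ to $(n,n)$. Each step enters a new row or column, so we can scale $K$ to equal $1$ along the path.

Suppose that $(i,j)$ lies to the right of the path. The path crosses from column $j-1$ to column $j$ in a row $i'\ge i$, and TP2 gives
$$K[i,j]/K[i,j-1]\le K[i',j]/K[i',j-1]=1.$$
The left side is symmetric. Hence $K\le1$ everywhere.

Consider the potential
$$\Phi(x,y)=\ln(x^\top Ky)-\sum_ip_i\ln x_i-\sum_jq_j\ln y_j.$$
We start from $x=y=\mathbf 1$, where $\Phi\le2\ln n$. Averaging the inequality $\ln(x^\top Ky)\ge\ln(x_iy_j)$ over the coupling shows that $\Phi\ge0$ always.

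In each iteration, we use Theorem 4.1 to estimate both current marginals entrywise within factors $e^{\pm\theta}$, where $\theta=\varepsilon/10$. Each estimate has $\ell_1$ error at most $\varepsilon/8$. We stop if both estimates are within $3\varepsilon/4$ of their targets.

Otherwise, suppose that the row marginal $r$, with estimate $\tilde r$, fails the test. The column case is symmetric. Then $\|r-p\|_1\ge\varepsilon/2$. The update $x_i\leftarrow x_ip_i/\tilde r_i$ changes $\Phi$ by
$$\ln\sum_ip_i\frac{r_i}{\tilde r_i}-\sum_ip_i\ln\frac{r_i}{\tilde r_i}-\mathrm{KL}(p\,\|\,r)\ \le\ \frac{\theta^2}2-\frac{\varepsilon^2}8,$$
by Hoeffding's lemma and Pinsker's inequality. There are thus $O(\varepsilon^{-2}\log n)$ iterations, each taking $\tilde O(n/\sqrt\varepsilon)$ time. Multiplying $x$ and $y$ by the initial scalings gives the result for the original matrix. ∎
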